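# Lowering the Price: A Short Proof for Optimal Filtering with Humans

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the CrowdScreen paper states that the cheapest probabilistic filtering strategy with expected error at most $\tau$, and at most $m$ questions per item, can be found in time $O(m^4)$. Its proof linearizes a nonlinear program and then relies on a running-time claim for general linear programming. We give a short, self-contained proof, with time measured in arithmetic operations. We charge a price for each question and gradually lower it. Each of the $O(m^2)$ states switches from stopping to asking at most once, and one pass over the states finds the next switch.

## 1. INTRODUCTION

Suppose that crowd workers must decide which photographs in a collection show a bridge. Workers are sometimes wrong, so we may show a photograph to several of them, paying for every answer. When should we stop asking? And how quickly can we compute the cheapest rule that is accurate enough?

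Parameswaran, Garcia-Molina, Park, Polyzotis, Ramesh and Widom [7] formalized these questions. Their main result (Theorem 4.1 of [7]) is that the best probabilistic strategy can be found in time $O(m^4)$. They write the problem as a nonlinear program, use their Paths Principle to make it linear in fractional path counts, and call a solver. The time bound rests on the assertion that linear programs can be solved in quadratic time. They give no reference for this, and we know of none.

The proof below needs neither the program nor the solver. It uses one observation: *if asking a question is worthwhile, it remains so when questions get cheaper.* The technique comes from sequential analysis and the computation of Gittins indices. Section 6 gives these credits and discusses the closest earlier work, by Groz, Levin, Meilijson and Milo [4].

The paper provides the following:

- In Sections 2 and 3, we prove the main theorem from one recursion and two short lemmas. The proof covers all selectivities and error rates, and uses no outside result.
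- In Section 4, we use the same construction to minimize error under a cost bound, and to handle a strict error bound.
- In Section 5, we recover the corresponding theorem of [7] for any fixed number of independent filters. This takes one further argument, which the main proof does not need.

## 2. PRELIMINARIES

### 2.1 Formal Definitions

We use the model of [7]. An item satisfies the filter ($V=1$) with probability $s$, and otherwise $V=0$. Given $V=i$, the answers are independent and each is wrong with probability $e_i$. We allow any $s,e_0,e_1\in[0,1]$.

The *grid* consists of the pairs $v=(x,y)$ of nonnegative integers with $x+y\le m$. Here $x$ counts NO answers and $y$ counts YES answers. A *strategy* assigns to every point, reachable or not, a probability distribution over the actions Pass, Fail and Ask. Ask is not allowed when $x+y=m$. A run begins at $(0,0)$ and ends with a *verdict*, Pass or Fail.

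A *deterministic* strategy uses a single action at each point. Its points are *continue points* or *termination points* according to whether that action is Ask.

### 2.2 Metrics

The *error* $E$ of a strategy is the probability of a wrong verdict. Its *cost* $C$ is the expected number of questions.

Suppose that deterministic strategies $P$ and $P'$ differ only at $v$. Their *$t$-mixture* takes the action of $P'$ at $v$ with probability $t$, and otherwise follows $P$. A run visits $v$ at most once, so the coin could be tossed before the run begins. Hence the mixture has

$$E=(1-t)E(P)+tE(P'),\qquad C=(1-t)C(P)+tC(P'). \tag{1}$$

### 2.3 The Problem

We keep the problem numbers of [7].

**PROBLEM 1 (CORE).** *Given $s,e_0,e_1,m$ and $\tau$, find a strategy of least cost among those with $E\le\tau$, or report that there is none.*

Time counts arithmetic operations and comparisons, as it does when [7] evaluates a strategy in time $O(m^2)$.

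The problem statements in [7] print strict inequalities, although the linear program there allows $m$ questions. For the budget, strictness only replaces $m$ by $m-1$. For the error, it leaves no best strategy except in a trivial case. Section 4.2 treats that reading too.

### 2.4 Computing Scores at Grid Points

Fix a strategy and a *price* $\lambda\ge0$. Charge $\lambda$ for each question and $1$ for a wrong verdict. Let $\ell_i(v)$ be the expected charge of a run started at $v$ on an item with $V=i$. Define

$$S_0(v)=(1-s)(1-e_0)^x e_0^{\,y},\qquad S_1(v)=s\,e_1^{\,x}(1-e_1)^y,$$

with $0^0=1$, and put

$$L(v)=S_0(v)\,\ell_0(v)+S_1(v)\,\ell_1(v).$$

In particular, $L(0,0)=E+\lambda C$.

Conditioning on the first action shows that $L(v)$ is the average, under the strategy's distribution at $v$, of the following *scores*:

$$\begin{aligned}
\text{Pass:}\quad & S_0(v),\\
\text{Fail:}\quad & S_1(v),\\
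\text{Ask:}\quad & \lambda\,[S_0(v)+S_1(v)]+L(x+1,y)+L(x,y+1).
\end{aligned} \tag{2}$$

The last line holds because multiplying $S_i(x,y)$ by the probability of NO when $V=i$ gives $S_i(x+1,y)$, and likewise for YES.

For a fixed strategy, the verdict scores do not depend on $\lambda$. Each Ask score is an affine function of $\lambda$ with nonnegative coefficients. One pass through (2), in order of decreasing $x+y$, computes all these coefficients in time $O(m^2)$. The same pass gives $E$ and $C$, the coefficients of $L(0,0)$.

## 3. PROBABILISTIC STRATEGIES

### 3.1 Stable Strategies

Call a strategy *stable at $\lambda$* if at every point it uses only actions of least score, where the scores are computed from the strategy itself.

**LEMMA 3.1 (STABILITY).** *A strategy that is stable at $\lambda$ minimizes $E+\lambda C$ over all strategies.*

PROOF. Let $L$ belong to the stable strategy and $L'$ to any other. We show that $L(v)\le L'(v)$ by downward induction on $x+y$. By (2) and the induction hypothesis, each score of the stable strategy at $v$ is at most the corresponding score of the other. Now $L(v)$ is the least of the former scores, and $L'(v)$ is an average of the latter. Taking $v=(0,0)$ proves the lemma. □

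### 3.2 Lowering the Price

**LEMMA 3.2 (CHAIN).** *In time $O(m^4)$ we can compute deterministic strategies $P_0,\dots,P_r$, with their errors and costs, such that:*

- *$P_0$ has cost $0$, and $P_r$ has the least error of any strategy;*
- *for each $j\ge1$, the strategies $P_{j-1}$ and $P_j$ differ at one point and are stable at a common price $\lambda_j>0$.*

PROOF. Let $P_0$ choose a verdict of smaller score at every point. It is stable at price $1$, where each Ask score is at least $S_0(v)+S_1(v)$.

Given a deterministic strategy that is stable at the current price, hold it fixed and lower the price. Stop as soon as the price is $0$ or, at some termination point $v$, the Ask score equals the score of the chosen verdict. (This may happen immediately.) The strategy is still stable. At continue points the Ask score has not risen, and at termination points it has not dropped below the verdict's score.

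If the price is $0$, the strategy minimizes $E$ by Lemma 3.1, and the chain is complete. Otherwise, obtain the next strategy by making $v$ a continue point. The old and new actions have the same score at this price, so by (2) no value of $L$ changes, and hence no score changes. The new strategy is therefore stable at the same price, and we repeat.

Every round but the last creates a continue point, and none is ever removed. So there are $O(m^2)$ rounds. A round makes one pass through (2) and solves at most one linear equation in $\lambda$ per point, which takes time $O(m^2)$. □

### 3.3 The Main Theorem

**THEOREM 3.3 (BEST PROBABILISTIC STRATEGY).** *Problem 1 can be solved with $O(m^4)$ arithmetic operations and comparisons.*

PROOF. If $E(P_0)\le\tau$, return $P_0$. If $E(P_r)>\tau$, no strategy is feasible. Otherwise, choose $j$ with $E(P_{j-1})>\tau\ge E(P_j)$, and return the $t$-mixture $M$ of $P_{j-1}$ and $P_j$, where

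$$t=\frac{E(P_{j-1})-\tau}{E(P_{j-1})-E(P_j)}.$$

By (1), $E(M)=\tau$. By Lemma 3.1, both $P_{j-1}$ and $P_j$ minimize $E+\lambda_jC$, and by (1) so does $M$. Thus every strategy $Q$ with $E(Q)\le\tau$ satisfies

$$\tau+\lambda_jC(M)\;\le\;E(Q)+\lambda_jC(Q)\;\le\;\tau+\lambda_jC(Q).$$

Since $\lambda_j>0$, we get $C(M)\le C(Q)$. □

**Example:** Let $s=4/5$, $e_0=e_1=1/4$ and $m=2$. Then $P_0$ passes everywhere except at $(2,0)$. Its scores, multiplied by $80$, are:

| Point | Chosen verdict | Ask |
|---|---|---|
| $(0,0)$ | $16$ | $16+80\lambda$ |
| $(1,0)$ | $12$ | $7+28\lambda$ |
| $(0,1)$ | $4$ | $4+52\lambda$ |

The point $(1,0)$ switches first, at price $5/28$. It is not yet reachable, so $E$ and $C$ do not change. However, the Ask entry of the origin becomes $11+108\lambda$, and the origin switches at price $5/108$. The error then falls from $16/80$ to $11/80$, and the cost rises from $0$ to $1.35$. For $\tau=12/80$, the best strategy asks its first question with probability $4/5$ and costs $1.08$.

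## 4. OTHER FORMULATIONS

The chain does not depend on $\tau$, so it answers other questions as well.

### 4.1 Problem 5

Problem 5 of [7], read with a weak inequality, asks for the least error subject to $C\le\alpha$, where $\alpha\ge0$. If $C(P_r)\le\alpha$, return $P_r$. Otherwise, choose $j$ with $C(P_{j-1})\le\alpha<C(P_j)$, and return the mixture $M$ of these two strategies that has cost $\alpha$. It minimizes $E+\lambda C$ for $\lambda=\lambda_j$. So every $Q$ with $C(Q)\le\alpha$ has

$$E(Q)\;\ge\;E(M)+\lambda\,(\alpha-C(Q))\;\ge\;E(M). \tag{3}$$

This gives Theorem 5.4 of [7]:

**THEOREM 4.1 (LEAST ERROR).** *For $\alpha\ge0$, a strategy of least error subject to $C\le\alpha$ can be found in time $O(m^4)$.*

### 4.2 A Strict Error Bound

Suppose that Problem 1 requires $E<\tau$. If $E(P_0)<\tau$, then $P_0$ is best. If $E(P_r)\ge\tau$, no strategy is feasible. It remains to consider $E(P_r)<\tau\le E(P_0)$.

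A strategy of cost $0$ has error at least $\min(s,1-s)=E(P_0)$, so every feasible strategy has positive cost. Multiply its probability of asking at the origin by $1-\delta$, giving the freed probability to a verdict. This lowers the cost and changes the error by at most $\delta$. For small $\delta>0$ the result is still feasible, so no best strategy exists.

We can nevertheless approach the infimum. Choose $j$ with $E(P_{j-1})\ge\tau>E(P_j)$, and let $t<1$ give the mixture of error $\tau$. As in Theorem 3.3, its cost is a lower bound for all feasible strategies. Replacing $t$ by $\min(1,t+\varepsilon/m)$ makes the error less than $\tau$ and adds at most $\varepsilon$ to the cost. We have shown:

**THEOREM 4.2 (STRICT BOUND).** *Under the constraint $E<\tau$, time $O(m^4)$ suffices to decide feasibility and to find a best strategy whenever one exists. In the remaining feasible cases, it suffices to find a feasible strategy whose cost is within any given $\varepsilon>0$ of the infimum.*

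## 5. MULTIPLE FILTERS

Now let there be $k$ independent filters, with $k$ fixed. An item should pass exactly when it satisfies all of them. A point records $2k$ answer counts with sum at most $m$, so there are $N=O(m^{2k})$ points. There is one Ask action per filter.

For each truth vector $h\in\{0,1\}^k$, let $S_h(v)$ be the probability of $h$ times the product of the probabilities, given $h$, of the answers counted by $v$. Put $L=\sum_h S_h\ell_h$, with $\ell_h$ defined as before.

A verdict now scores the sum of $S_h(v)$ over those $h$ for which it is wrong. An Ask action scores $\lambda\sum_hS_h(v)$ plus the values of $L$ at its two successors. Equation (1) and Lemma 3.1 hold with the same proofs.

The count of rounds in Lemma 3.2 no longer applies, because Ask actions compete with each other. Instead, we close in on the right price from both sides, in the manner of Megiddo [5]. This gives Theorem 6.1 of [7].

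**THEOREM 5.1 (MULTIPLE FILTERS).** *For fixed $k$ and $\alpha\ge0$, a strategy of least error subject to $C\le\alpha$ can be found in time $O(m^{4k})$.*

PROOF. List the points by decreasing number of answers. The scores at a point depend only on the actions at earlier points. Hence, at any price, a choice of least-score actions on an initial part of the list extends in one pass to a stable deterministic strategy.

Let $P$ be such a strategy for price $a=0$. If $C(P)\le\alpha$, return it. Otherwise, let $Q$ choose a verdict of smaller score everywhere, so that it is stable at $b=1$. We maintain deterministic strategies $P$ and $Q$, stable at prices $a\le b$ respectively, with $C(P)>\alpha\ge C(Q)$.

Let $v$ be the first point where they differ. Up to and including $v$, their scores are the same affine functions of the price. Their common actions before $v$ have least score at both $a$ and $b$, and therefore throughout $[a,b]$.

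Follow the minimum of the scores at $v$ from $a$ to $b$, beginning with the action of $P$ and ending with that of $Q$. This takes $O(k)$ changes of action, possibly including changes at $a$ or $b$. At each change, both the old and the new action have least score.

For each change, take the common actions before $v$ and the old action at $v$, and extend them to a strategy stable at that price. Its *twin* uses the new action at $v$ and is otherwise identical. The twin has the same scores at that price, so it is stable too.

Write down $P$, then these pairs of twins in order, then $Q$. Somewhere in this sequence, a strategy with $C>\alpha$ is immediately followed by one with $C\le\alpha$.

- If the two are twins, their mixture of cost $\alpha$ is optimal by (3).
- Otherwise, they agree up to and including $v$, and they become the new $P$ and $Q$.

The first disagreement moves later in each round, so there are at most $N$ rounds. Each takes time $O(N)$. □

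## 6. RELATED WORK

Three lines of earlier work bear on this proof.

**Filtering with the crowd:** The model, the weights $S_0,S_1$ and the bounds in Theorems 3.3, 4.1 and 5.1 are from [7]. Our proof dispenses with its Paths Principle, its change of variables and its solver. The linear program remains more flexible, since further linear constraints can be added to it.

Groz et al. [4] revisit the problem and make the algorithms of [7] more scalable. As we recall their paper, they also show that one randomized point suffices and that a randomized form of the greedy shrink algorithm is optimal. Their argument compares the cost-to-error ratios of perturbations at different points. We did not have their full text at hand, so this description rests on memory. We claim neither the single randomized point nor the existence of an optimal greedy algorithm as new.

The economy of our argument is that it never analyzes an unknown optimal strategy. It needs no structure theorem and no exchange of probability between points. Ties and unreachable points need no separate treatment, and Lemma 3.1 compares the output with all competitors at once.

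**Sequential testing and constrained control:** Pricing observations and applying backward induction go back to Wald and Wolfowitz [9] and to Arrow, Blackwell and Girshick [1]. Lemma 3.1 is the standard verification step of dynamic programming. Meeting one constraint by mixing two policies that are optimal for the same multiplier is also classical; see Beutler and Ross [2].

**Index and parametric algorithms:** Adding states to a continuation set one at a time is a standard way to compute Gittins indices; see Varaiya, Walrand and Buyukkoc [8] and Niño-Mora [6]. Gast, Gaujal and Khun [3, Lemma 2 and Algorithm 1] use the same step of switching an action at a tie. Lemma 3.2 adapts this idea.

The algorithms of [6] and [3] treat general chains by matrix computations. They take $O(n^3)$ and $O(n^{2.5286})$ operations, respectively, on $n$ states. Here one pass through (2) replaces the matrix computations and gives the $O(n^2)$ bound that the theorem requires. The idea behind Section 5 is Megiddo's parametric search [5].

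## 7. CONCLUSION

The best probabilistic filtering strategy can be found by lowering the price of a question, switching points from stopping to asking as they become tied, and randomizing the switch that meets the error bound. The $O(m^4)$ operation count is the number of grid points times the cost of one pass over the grid. The argument relies on randomization to meet the bound exactly, so it does not address the best deterministic strategy.
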